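# Least-squares dimension reduction beyond the Donsker range: an implicit penalty and the return of the ambient dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Paris (2014) showed that a least-squares estimate of a composite regression function with a $\beta$-Hölder link adapts to the reduced dimension $d$ when $\beta>p/2$, where $p$ is the dimension of the predictor. He asked whether this condition is needed. We study his estimate when $d>2\beta$, for non-integer $\beta>1$, linear reductions, a uniform design on the unit ball and Gaussian noise. We prove that the estimate then behaves as if a sup-norm penalty of weight about $n^{-\beta/d}$ had been imposed on the link and its derivatives. In the variable selection model, consider the links lying strictly inside the Hölder ball whose largest derivative is attained on the support of the design. Over these links, under a separation condition on $d$, we obtain the exact rate of the estimate when $p$ is large or when the fractional part of $\beta$ is at most $3/5$. When this rate is not minimax, its exponent depends on $p$. In the multi-index model we compute the risk, with its leading constant, at fixed smooth functions with a dominant peak, under a condition on the shape of the peak. In particular, for every $d>2\beta$, the conclusion of Paris's theorem is false once $p$ is large enough.

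**Index Terms** – Regression estimation, dimension reduction, least squares, non-Donsker classes, implicit regularization, lower bounds.

**AMS 2000 Classification** – 62H12, 62G08.

**Contents**

1. Introduction
2. Model and statistical methodology
3. Results
4. Proofs

A. Appendix

## 1 Introduction

### 1.1 Least squares for dimension reduction

Let $r(x)=\mathbb E(Y|X=x)$ be the regression function of a real response on a predictor in $\mathbb R^p$. In the model of Paris (2014), $r=g\circ h$, where the link $g$ lies in a ball of $\beta$-Hölder functions and $h$ lies in a given class of maps. Restricting the span of $h$ to dimension at most $\ell$ gives nested classes $\mathcal F_\ell$. The reduced dimension $d$ is the index of the first class that contains $r$. Paris estimates $d$ by comparing empirical risks, and then fits $r$ by least squares over the selected class.

His Theorem 3.5 states that the resulting estimate $\hat r$ has mean squared error of order at most $n^{-2\beta/(2\beta+d)}$, up to a logarithm. The bound is uniform over regression functions separated from $\mathcal F_{d-1}$, and its exponent is free of $p$. The theorem assumes $\beta>p/2$. The remarks that follow it weaken this to $\beta>d/2$ for a fixed distribution, and leave open what happens for smaller $\beta$.

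The restriction does not come from the estimation problem: other procedures adapt to composite structure without it (Baraud and Birgé, 2014). It comes from the entropy integral of $\mathcal F_d$, which diverges when $d\ge2\beta$. For $d>2\beta$, the general theory of Birgé and Massart (1993) gives only the bound $n^{-\beta/d}$. We determine where the risk of $\hat r$ lies between these two rates, in the simplest instances of the model.

### 1.2 An implicit penalty

The Hölder norm used by Paris, as in van der Vaart and Wellner (1996), is a sum $a(g)+[g]$. Here $a(g)$ is the largest sup norm of $g$ and its derivatives, and $[g]$ is the Hölder seminorm. When $d>2\beta$, each unit of seminorm lowers the residual sum of squares by fitting noise at the scale of the sample spacing. Inside a ball of radius $L$, the available seminorm is $L-a(g)$. Least squares therefore has a reason to make $a(g)$ small.

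Theorem 3.1 makes this precise. Up to a remainder, the estimate does as well as any interior point of the class for the deterministic criterion

$$\int(g\circ h-r)^2\,d\mu+2w_n\,a(g),$$

where $\mu$ is the design distribution and $w_n\asymp n^{-\beta/d}$ is a Gaussian width.

This penalty flattens the peaks of the link, and flattening is cheapest where the design is thin. A $d$-dimensional projection of the uniform distribution on the ball of $\mathbb R^p$ is thin near its boundary, increasingly so as $p$ grows. In this way $p$ re-enters the rate. With $\kappa$ the fractional part of $\beta$, Theorem 3.2 gives the exact exponent

$$\min\left\{\frac{2\beta}{2\beta+d},\ \frac\beta d\cdot\frac{p+d+4\beta}{p+d+4\beta-2\kappa}\right\}$$

for the mean squared error. This holds for variable selection, over a class of interior links, in a range of parameters that includes all large $p$ and all $\kappa\le3/5$. For example, with $\beta=7/5$ and three active variables, $\hat r$ is minimax on that class if and only if $p\le15$. Theorem 3.3 shows that the effect persists at a single smooth regression function, and identifies the leading term of the error.

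Least squares over large classes has been studied from several sides. For convex classes, Chatterjee (2014) and Prasadan and Neykov (2024) describe the risk through local Gaussian widths, and Kur et al. (2023) show under mild assumptions that suboptimality is due to bias. Kur et al. (2024) prove suboptimality in convex regression. The closest works are three recent preprints. The preprint arXiv:2612.35456 finds worst-case rates in convex and Lipschitz regression, arXiv:2612.09358 finds sup-norm rates for Lipschitz least squares, and arXiv:2612.45956 bounds the risk of convex least squares at a strongly convex function. For multi-index classes, Kuchibhotla and Patra (2022) give conditions under which least squares is minimax.

To our knowledge, the implicit penalty, the dependence of the exponent on the ambient dimension, and the asymptotic equivalent of the risk are new. Our proofs use the known fact that a symmetric convex set is locally widest at its centre (see the proof of Corollary 2.6 in Prasadan and Neykov, 2024).

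### 1.3 Organization of the paper

Section 2 specifies the two models and recalls the estimates. The three theorems are stated in Section 3 and proved in Section 4. The Appendix collects facts on Hölder functions and on concentration.

## 2 Model and statistical methodology

### 2.1 The model

Throughout, $L>0$ is fixed and $\beta>1$ is not an integer. We write

$$m=\lfloor\beta\rfloor,\qquad\kappa=\beta-m,\qquad k=m+1.$$

For $g:\mathbb R^\ell\to\mathbb R$ of class $C^m$, set

$$a(g)=\max_{|s|\le m}\|\partial^sg\|_\infty,\qquad[g]=\max_{|s|=m}\sup_{u\ne u'}\frac{|\partial^sg(u)-\partial^sg(u')|}{\|u-u'\|^\kappa}.$$

Let $\|g\|_\beta=a(g)+[g]$ and $\mathcal G_\ell=\{g:\|g\|_\beta\le L\}$. This is the norm (2.2) of Paris (2014).

We consider two families $\mathcal A_\ell$ of $\ell\times p$ matrices.

- In the *multi-index model*, $\mathcal A_\ell$ consists of all matrices with orthonormal rows.
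- In the *variable selection model*, the rows are distinct vectors of the canonical basis.

In both cases $\mathcal H$ is the set of maps $x\mapsto(Ax,0)\in\mathbb R^p$, with $A\in\mathcal A_\ell$ and $1\le\ell\le p$. Setting some variables to zero does not increase $\|\cdot\|_\beta$, and adding inactive variables does not change it. The classes of Paris are therefore

$$\mathcal F_\ell=\{g\circ A:\ g\in\mathcal G_\ell,\ A\in\mathcal A_\ell\}.$$

We observe $Y_i=r(X_i)+\xi_i$ for $1\le i\le n$, where $r\in\mathcal F_p$. The $X_i$ follow the uniform distribution $\mu$ on the closed unit ball $\mathcal X$ of $\mathbb R^p$, the $\xi_i$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and all these variables are independent. For functions on $\mathcal X$, $\|\cdot\|$ is the norm of $\mathbb L^2(\mu)$ and $\|\cdot\|_n$ is the empirical norm. The reduced dimension and, for $d\ge2$, its gap are

$$d=\min\{\ell:r\in\mathcal F_\ell\},\qquad\Delta=\inf_{f\in\mathcal F_{d-1}}\|f-r\|^2.$$

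The classes $\mathcal F_\ell$ are compact in $\mathbb L^2(\mu)$ by the Arzelà–Ascoli theorem, so $\Delta>0$. The entropy of $\mathcal H$ is logarithmic, and $Y$ has uniformly bounded exponential moments. Thus every assumption of Theorem 3.5 in Paris (2014) holds, except possibly $\beta>p/2$.

### 2.2 The estimates

Fix $\alpha>2$ and let $T_n=(\ln n)^{\alpha/2}$. The estimate $\hat r_\ell$ is any measurable minimizer over $\mathcal F_\ell$ of

$$\frac1n\sum_{i=1}^n\big(Y_i\mathbf 1\{|Y_i|\le T_n\}-f(X_i)\big)^2.$$

Let $\hat R_\ell$ be the minimal value of the same criterion with $T_n$ replaced by $n^{\tau_1}$. Then

$$\hat d=\min\{\ell:\hat R_\ell\le\hat R_p+n^{-\tau_2}\},\qquad\hat r=\hat r_{\hat d},$$

where $\tau_1,\tau_2>0$ and $(\tau_1+\tau_2)(2+p/\beta)+2\tau_1<1$.

Theorem 3.3 of Paris (2014) requires only $\beta\ge1$, compactness of the $\mathcal F_\ell$, an exponential moment, and an entropy bound $C\varepsilon^{-p/\beta}$ for $\mathcal H$. It gives, for each $\underline\delta>0$,

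$$\sup_{r:\,\Delta\ge\underline\delta}\mathbb P(\hat d\ne d)=o(1/n).\tag{2.1}$$

### 2.3 The weight of the penalty

Fix $\ell$, and let $K$ be the closed unit ball of $\mathbb R^\ell$. For every $A\in\mathcal A_\ell$, the vector $AX$ has the same distribution $\nu$ on $K$, with density proportional to

$$(1-\|u\|^2)^{(p-\ell)/2}.\tag{2.2}$$

Let $Z(f)=n^{-1}\sum_i\xi_if(X_i)$. For $0<\rho\le1$, define

$$\mathcal U_\rho=\Big\{\varphi\in C^m(\mathbb R^\ell):[\varphi]\le1,\ \sup_{2K}|\varphi|\le\rho^\beta\Big\},\qquad W_n(\rho)=\mathbb E\sup_{\varphi\in\mathcal U_\rho}Z(\varphi\circ A).$$

This quantity does not depend on $A$. The weight of the penalty is

$$w_n=W_n(1).$$

Lemma 4.1 shows that $w_n\asymp n^{-\beta/\ell}$ when $\ell>2\beta$. We also use the sequences

$$v_n=n^{-2\beta/(2\beta+\ell)},\qquad z_n=n^{-k/\ell}\ln n,\qquad\bar v_n=\max\big\{v_n,\ z_n^{2\beta/(\beta+k)}\big\}.$$

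Note that $\bar v_n=v_n$ for large $n$ when $\ell<2k$. In Theorems 3.2 and 3.3, all this notation refers to $\ell=d$.

## 3 Results

### 3.1 Implicit penalization of the estimates $\hat r_\ell$

Our first result holds in both models.

**Theorem 3.1.** *Let $2\beta<\ell\le p$, $0<L'<L$ and $0<\eta\le1/2$. There is a constant $C$ with the following property. For every $r\in\mathcal F_p$, with probability at least $1-C/n$, every representation $\hat r_\ell=\hat g\circ\hat A$ with $\hat g\in\mathcal G_\ell$ and $\hat A\in\mathcal A_\ell$ satisfies*

$$(1-\eta)\|\hat r_\ell-r\|^2+2w_na(\hat g)\le\inf_{\|g\|_\beta\le L',\ A\in\mathcal A_\ell}\Big\{(1+\eta)\|g\circ A-r\|^2+2w_na(g)\Big\}+Ce_n,\tag{3.1}$$

*where $e_n=\bar v_n+w_n\bar v_n^{\kappa/(2\beta)}$.*

**Remarks** – Inequality (3.1) has the form of an oracle inequality for a penalized estimate, although $\hat r_\ell$ carries no penalty. The remainder $e_n$ is smaller than $w_n$ by a power of $n$. The coefficient of the penalty is exactly the same on both sides, and this is what allows us to derive lower bounds. If $a$ can be reduced cheaply near $r$, then $a(\hat g)$ must be reduced too, which pushes $\hat r_\ell$ away from $r$.

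### 3.2 Uniform rate of $\hat r$

Let $\mathcal R=\mathcal R(d,L',\underline\delta)$ be the set of regression functions $r=g\circ A$, with $A\in\mathcal A_d$, that have reduced dimension $d$ and gap $\Delta\ge\underline\delta$, and whose link satisfies

$$\|g\|_\beta\le L',\qquad a(g)=\max_{|s|\le m}\max_{u\in K}|\partial^sg(u)|.\tag{3.2}$$

The second condition says that $a(g)$ is attained on the support of the design. Set

$$q=\frac{p+d}2,\qquad t_n=n^{-\frac\beta d\cdot\frac{2\beta+q}{2\beta+q-\kappa}}.$$

**Theorem 3.2.** *Consider the variable selection model, with $2\beta<d\le p$ and $0<L'<L$. Suppose that*

$$d<2k\qquad\text{or}\qquad(1-\kappa)(2\beta+q)>2k\kappa.\tag{3.3}$$

*Then, for every sufficiently small $\underline\delta>0$,*

$$\sup_{r\in\mathcal R}\mathbb E\|\hat r-r\|^2\asymp\max\{v_n,t_n\}.$$

*In particular, $\hat r$ attains the rate $v_n$ on $\mathcal R$ if and only if*

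$$(d-2\beta)(p+d+4\beta)\le4\kappa d.\tag{3.4}$$

**Remarks** – (1) The minimax risk on $\mathcal R$ is of order $v_n$, whatever the value of $p$. The lower bound is part of the proof, and the upper bound is attained in the usual way by least squares over a $\sqrt{v_n}$-net of $\mathcal F_d$. The term $t_n$ is thus a defect of $\hat r$.

(2) The set $\mathcal R$ is contained in the class covered by Theorem 3.5 of Paris (2014). When (3.3) holds and (3.4) fails, the conclusion of that theorem fails by a power of $n$. For given $\beta$ and $d>2\beta$, this is the case for all large $p$. As $p\to\infty$, the exponent decreases to the Birgé–Massart exponent $\beta/d$.

(3) Condition (3.3) holds for all $p\ge d$ when $\kappa\le3/5$. Indeed, if $d\ge2k$ then $q\ge2k$, and it suffices that $k(2-3\kappa)>(1-\kappa)^2$. When (3.3) fails, the proof gives the upper bound $\max\{\bar v_n,t_n\}$, and we do not know the exact rate.

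**Examples** – 1. For $\beta=7/5$ and $d=3$, condition (3.4) reads $p\le15$.

2. For $\beta=3/2$ and $d=4$, the rate is $n^{-3(p+10)/(8(p+9))}$ for every $p\ge4$, whereas the minimax rate is $n^{-3/7}$.

### 3.3 Individual rate of $\hat r$

We now fix a single regression function $r=g\circ A$, with $A\in\mathcal A_d$. The link $g$ is of class $C^\infty$ with bounded derivatives, and $\|g\|_\beta<L$. We assume that it has a dominant peak at a point $u_0\in K$, of height $M=g(u_0)$, in the following sense.

**Assumption (P).**

(i) *We have $\inf g>-M$, and $\|\partial^sg\|_\infty<M$ for $1\le|s|\le m$. Moreover, $\sup_{\|u-u_0\|\ge t}g(u)<M$ for all $t>0$.*

(ii) *As $y\to0$, $M-g(u_0+y)=Q(y)+O(\|y\|^{\gamma+1})$, where $Q$ is a homogeneous polynomial of degree $\gamma\ge k$ that is positive away from the origin.*

For $1<\beta<2$, condition (ii) allows an ordinary nondegenerate maximum. Put

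$$\theta=\frac d\gamma\quad\text{if }\|u_0\|<1,\qquad\theta=\frac{p+d}{2\gamma}\quad\text{if }\|u_0\|=1.$$

We shall see that $\mu(r\ge M-t)\sim c_0t^\theta$ as $t\to0$, for some $c_0>0$. Define the level $M_n<M$ by

$$\int(r-M_n)_+\,d\mu=w_n.\tag{3.5}$$

**Theorem 3.3.** *Consider either model, with $2\beta<d\le p$. Suppose that Assumption (P) holds and that*

$$\frac{\theta+2}{\theta+1}<\min\left\{\frac{2d}{2\beta+d},\ \frac k\beta\right\}.\tag{3.6}$$

*Then $r$ has reduced dimension $d$, and*

$$\mathbb E\|\hat r-r\|^2\sim\frac2{\theta+2}\left(\frac{\theta+1}{c_0}\right)^{\frac1{\theta+1}}w_n^{\frac{\theta+2}{\theta+1}}\ \asymp\ n^{-\frac\beta d\cdot\frac{\theta+2}{\theta+1}}.$$

*Moreover,*

$$\mathbb E\|\hat r-\min(r,M_n)\|^2=o\big(\mathbb E\|\hat r-r\|^2\big).$$

**Remarks** – (1) To first order, the error of $\hat r$ is deterministic. The estimate removes from the top of $r$ a cap of volume $w_n$.

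(2) Under (3.6), the rate is slower than $v_n$ by a power of $n$. Take $g(u)=M\exp(-\lambda\|u-u_0\|^\gamma)$, with $0<M<L$, $\gamma\ge k$ even, $\lambda>0$ small and $\|u_0\|=1$. Assumption (P) holds, and so does (3.6) for all large $p$. Hence, for non-integer $\beta>1$, the condition $\beta>d/2$ given by Paris for individual rates cannot be relaxed uniformly in $p$, except possibly to include $d=2\beta$.

(3) A thin design is not needed for the phenomenon. For $\beta=3/2$, $d\ge6$ and a nondegenerate peak with $\|u_0\|<1$, the risk is of order $n^{-3(d+4)/(2d(d+2))}$.

(4) Our results rely on the additive form of $\|\cdot\|_\beta$. They do not cover integer $\beta$ or the boundary case $d=2\beta$.

## 4 Proofs

The letters $c$ and $C$ denote positive constants that may depend on the fixed parameters, but not on $n$. In Sections 4.1 and 4.2 they do not depend on $r$. We take $n$ large, and write $\rho_n=n^{-1/(2\beta+\ell)}$, so that

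$$\rho_n^{2\beta}=v_n,\qquad\rho_n^{-\ell}=nv_n,\qquad\rho_n^{\beta+\ell/2}=n^{-1/2}.$$

With probability $1-o(1/n)$, no $|Y_i|$ exceeds $T_n$. On that event, $\hat r_\ell$ minimizes over $\mathcal F_\ell$ the criterion

$$\Gamma(f)=\|f-r\|_n^2-2Z(f-r).$$

### 4.1 Proof of Theorem 3.1

Throughout this subsection, $\ell>2\beta$. The process $Z$ has the same law as $-Z$. Hence, for any bounded class $V$,

$$\mathbb E\sup_{f\in V}Z(f)=\mathbb E\sup_{f,f'\in V}Z\Big(\frac{f-f'}2\Big).\tag{4.1}$$

**Lemma 4.1.** *For $0<\rho\le1$,*

$$0\le w_n-W_n(\rho)\le C\rho^{\beta-\ell/2}n^{-1/2}.$$

*Moreover, $w_n\asymp n^{-\beta/\ell}$.*

**Proof** – Let $\rho<\rho'\le\min(2\rho,1)$. By (A.3), the class $\mathcal U_{\rho'}$ splits into at most $\exp(C\rho^{-\ell})$ cells of diameter at most $2\rho^\beta$ in the sup norm on $2K$. For each cell $V$ we have $(V-V)/2\subset\mathcal U_\rho$. By (4.1), the expected supremum of $Z(\varphi\circ A)$ over a cell is therefore at most $W_n(\rho)$.

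Lemma A.2 and the maximal inequality for sub-Gaussian variables now give

$$W_n(\rho')\le W_n(\rho)+C\rho^\beta\sqrt{\rho^{-\ell}/n}.$$

Since $\beta<\ell/2$, summing over dyadic scales proves the first claim.

Let $t=n^{-1/\ell}$. As $W_n(t)\le\sigma t^\beta$, the first claim gives $w_n\le Ct^\beta$.

For the reverse bound, choose at least $cn$ points $u_j\in K/2$ at mutual distances at least $3t$. Let $\psi$ be smooth, supported in $K$ and equal to $1$ on $K/2$, and put $\psi_j=\psi((\cdot-u_j)/t)$. By (A.2), $ct^\beta\sum_j\pm\psi_j\in\mathcal U_1$ for every choice of signs. With probability at least $c$, some $AX_i$ lies within $t/2$ of $u_j$. Thus $\mathbb E|\sum_i\xi_i\psi_j(AX_i)|\ge c$ for each $j$, and choosing the best signs yields $w_n\ge ct^\beta$. □

The next lemma shows that a link $g$ cannot gain much more than $2w_n(L-a(g))$ from the noise.

**Lemma 4.2.** *Let $0<\eta\le1/2$. With probability at least $1-C/n$, for all $g\in\mathcal G_\ell$ and $A\in\mathcal A_\ell$,*

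$$\Gamma(g\circ A)\ge(1-\eta)\|g\circ A-r\|^2-2w_n(L-a(g))-Cv_n.$$

**Proof** – Let $f$ be a fixed function bounded by $L$, and let $x>0$. By Bernstein's inequality, with probability at least $1-4e^{-x}$,

$$\big|\|f-r\|_n^2-\|f-r\|^2\big|+|Z(f-r)|\le\eta\|f-r\|^2+Cx/n.\tag{4.2}$$

The links are uniformly Lipschitz, and $n^{-1}\sum_i|\xi_i|\le2\sigma$ with probability at least $1-C/n$. On that event, moving $A$ by $1/n$ changes both sides of the claim by $O(1/n)$. We may therefore restrict $A$ to a net of polynomial size.

Let $\varepsilon=\rho_n^\beta$. Split $\mathcal G_\ell$ into cells $V$ of diameter at most $\varepsilon$ in the sup norm on $2K$, on each of which $a$ varies by at most $\varepsilon$. By (A.3), there are at most $\exp(Cnv_n)$ pairs $(V,A)$.

In each cell, choose $g_V\in V$ and set

$$f_V=g_V\circ A,\qquad b_V=\varepsilon+\sup_{g\in V}(L-a(g)).$$

Since $[g]\le L-a(g)$ for $g\in\mathcal G_\ell$, we have $(V-V)/2\subset b_V\,\mathcal U_1$. By (4.1),

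$$\mathbb E\sup_{g\in V}Z(g\circ A-f_V)\le b_Vw_n.$$

We apply Lemma A.2 and a union bound, and use $\varepsilon w_n\le Cv_n$. With probability at least $1-1/n$, for all pairs $(V,A)$ and all $g\in V$,

$$Z(g\circ A-f_V)\le(L-a(g))w_n+Cv_n.$$

With the same probability, (4.2) holds for all the $f_V$, with $x=Cnv_n$.

Finally, $|g\circ A-f_V|\le\varepsilon$ on $\mathcal X$. If two nonnegative numbers satisfy $|y-y'|\le\varepsilon$, then $y^2\ge(1-\eta)y'^2-\varepsilon^2/\eta$. Apply this once to the empirical norms and once to the $\mathbb L^2(\mu)$ norms. For $\eta\le1/5$, we obtain the claim with $5\eta$ in place of $\eta$, which suffices. □

We now show that this gain can be realized. Simply adding the best noise fit to a given link would violate the seminorm constraint. We use instead a convex combination of best fits with different amplitudes, which leaves some room at every scale.

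**Lemma 4.3.** *There is a constant $C_0$ such that the following holds for every $\omega>0$, with $c$ and $C$ depending on $\omega$. Let $\Lambda\ge1$ and $\rho_n\le\rho\le c\Lambda^{-1/(1-\kappa)}$. Then there is a deterministic class $\mathcal V$ of functions on $\mathbb R^\ell$ with three properties.*

(i) *For $\varphi\in\mathcal V$ and $|s|\le m$, $\|\partial^s\varphi\|_\infty\le C_0\rho^{\beta-|s|}$.*

(ii) *Suppose that the derivatives of order $m$ of $g_0$ are $\Lambda$-Lipschitz, and that $[g_0]+\omega/2\le b\le L$. Then $[g_0+b\varphi]\le b$ for all $\varphi\in\mathcal V$.*

(iii) *$\mathbb E\sup_{\varphi\in\mathcal V}Z(\varphi\circ A)\ge w_n-C(\rho^{2\beta}+\Lambda z_n)$.*

**Proof** – By (A.1), there is a constant $C_1$ such that, for $0<t\le1$ and $\varphi\in\mathcal U_t$,

$$|\partial^s\varphi|\le C_1t^{\beta-|s|}\quad\text{on }2K,\qquad|s|\le m.\tag{4.3}$$

Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $K$ and supported in $\frac32K$. For $j\ge0$ let $t_j=2^{-j}\rho$, and set

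$$\lambda_j=D\Lambda t_j^{1-\kappa}\quad(j\ge1),\qquad\lambda_0=1-\sum_{j\ge1}\lambda_j.$$

The large constant $D$ is chosen below. Once it is fixed, we take $c$ small enough that $\lambda_0\ge0$. Define

$$\mathcal V=\Big\{\chi\sum_{j\ge0}\lambda_j\varphi_j:\ \varphi_j\in\mathcal U_{t_j}\Big\}.$$

The series converges in $C^m(2K)$. Property (i) follows from (4.3) and Leibniz's formula, with $C_0$ independent of $D$.

*Property (ii).* Fix $|s|=m$ and two points $u,u'$ at distance $t>0$. Write $\delta f=|\partial^sf(u)-\partial^sf(u')|$. Choose $D_0$ so that $2C_0LD_0^{-\kappa}\le\omega/2$.

If $t\ge D_0\rho$, property (i) gives

$$\delta(g_0+b\varphi)\le([g_0]+\omega/2)t^\kappa\le bt^\kappa.$$

Suppose now that $t<D_0\rho$. For small $c$ this implies $t\le1/2$. If neither point lies in the support of $\chi$, then $\delta\varphi=0$ and there is nothing to prove. Otherwise both points lie in $2K$, and Leibniz's formula with (4.3) gives

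$$\delta\varphi\le\sum_{j\ge0}\lambda_j\,\delta\varphi_j+Ct.$$

Every $\delta\varphi_j$ is at most $t^\kappa$. Let $J\ge1$ be the first index such that $2C_1t_J^\kappa\le t^\kappa/2$. Then $\delta\varphi_J\le t^\kappa/2$ by (4.3). Also $t_J\ge c_1t$, with $c_1$ independent of $D$: this follows from $t<D_0\rho$ if $J=1$, and from the minimality of $J$ otherwise. Consequently,

$$\delta(g_0+b\varphi)\le\Lambda t+b\Big(t^\kappa-\tfrac12D\Lambda c_1^{1-\kappa}t+Ct\Big).$$

Since $\omega/2\le b\le L$ and $\Lambda\ge1$, this is at most $bt^\kappa$ when $D$ is large enough.

*Property (iii).* The expected supremum equals $\sum_j\lambda_jW_n(t_j)$. By Lemma 4.1, it falls short of $w_n$ by at most

$$C\rho^{\beta-\ell/2}n^{-1/2}+C\Lambda\sum_{j\ge1}t_j^{1-\kappa}\min\big\{n^{-\beta/\ell},\ t_j^{\beta-\ell/2}n^{-1/2}\big\}.$$

The first term is at most $C\rho^{2\beta}$, because $\rho\ge\rho_n$.

In the sum, recall that $\beta+1-\kappa=k$. The indices with $t_j\le n^{-1/\ell}$ contribute $O(n^{-k/\ell})$. There are $O(\ln n)$ other indices, and each contributes at most $t_j^{k-\ell/2}n^{-1/2}$.

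- If $\ell\ge2k$, each of these terms is at most $n^{-k/\ell}$, so their total is $O(z_n)$.
- If $\ell<2k$, their total is at most $C\rho^{k-\ell/2}n^{-1/2}\le C\rho^{\beta+k}$, and $\Lambda\rho^{\beta+k}\le C\rho^{2\beta}$.

This proves (iii). □

For $0<\rho\le1$, define

$$a_\rho(g)=\max_{|s|\le m}\big(\|\partial^sg\|_\infty+C_0L\rho^{\beta-|s|}\big).$$

**Lemma 4.4.** *Let $\omega>0$, $0<\eta\le1/2$, $\Lambda\ge1$ and $\rho_n\le\rho\le c\Lambda^{-1/(1-\kappa)}$. Fix $A\in\mathcal A_\ell$ and a link $g_0$ with $\|g_0\|_\beta\le L-\omega$, whose derivatives of order $m$ are $\Lambda$-Lipschitz. With probability at least $1-C/n$, every representation $\hat r_\ell=\hat g\circ\hat A$ satisfies*

$$(1-\eta)\|\hat r_\ell-r\|^2+2w_na(\hat g)\le(1+\eta)\|g_0\circ A-r\|^2+2w_na_\rho(g_0)+C(\rho^{2\beta}+\Lambda z_n).$$

*The constants $c$ and $C$ do not depend on $g_0$, $A$, $\rho$ or $\Lambda$.*

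**Proof** – Let $b=L-a_\rho(g_0)$. For small $c$, we have $b\ge[g_0]+\omega/2$. Properties (i) and (ii) of Lemma 4.3 then show that $g_0+b\varphi\in\mathcal G_\ell$ for every $\varphi\in\mathcal V$.

We have $\rho^\beta\sqrt{\ln n/n}\le C\rho^{2\beta}$. By property (iii) and Lemma A.2, with probability at least $1-1/n$ there is $\varphi\in\mathcal V$ such that

$$Z(\varphi\circ A)\ge w_n-C(\rho^{2\beta}+\Lambda z_n).$$

Put $f=(g_0+b\varphi)\circ A$, so that $|f-g_0\circ A|\le C\rho^\beta$. Apply (4.2) to $g_0\circ A$, with $x=\ln n$ and a small multiple of $\eta$. This gives

$$\Gamma(f)\le(1+\eta)\|g_0\circ A-r\|^2-2w_n\big(L-a_\rho(g_0)\big)+C(\rho^{2\beta}+\Lambda z_n).$$

Combine this with $\Gamma(\hat r_\ell)\le\Gamma(f)$ and Lemma 4.2. The terms $2w_nL$ cancel, and the result follows. □

**Proof of Theorem 3.1** – Choose a deterministic pair $(g,A)$ that attains the infimum in (3.1) to within $1/n$. Let

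$$\omega=(L-L')/2,\qquad\rho=\bar v_n^{1/(2\beta)},\qquad H=C'\rho,$$

where $C'$ is a large constant. Lemma A.1 provides a link $g_0$ such that

$$\|g_0-g\|_\infty\le CH^\beta,\qquad a(g_0)\le a(g)+CH^\kappa,\qquad\|g_0\|_\beta\le L-\omega.$$

Its derivatives of order $m$ are $\Lambda$-Lipschitz, with $\Lambda=CH^{\kappa-1}$. If $C'$ is large enough, Lemma 4.4 applies.

By the definition of $\bar v_n$, we have $z_n\le\rho^{\beta+k}$, and hence $\Lambda z_n\le C\rho^{2\beta}$. Also $a_\rho(g_0)\le a(g)+C\rho^\kappa$. Finally,

$$\|g_0\circ A-r\|^2\le(1+\eta)\|g\circ A-r\|^2+C\rho^{2\beta}.$$

The total remainder is thus $C(\rho^{2\beta}+w_n\rho^\kappa)=Ce_n$. Running the argument with $\eta/3$ in place of $\eta$ gives (3.1). □

### 4.2 Proof of Theorem 3.2

The following lemma bounds from below the cost of reducing $a$. The exponent $q$ appears here.

**Lemma 4.5.** *In the variable selection model, let $g,g'\in\mathcal G_d$ and $A,A'\in\mathcal A_d$. If $g$ satisfies the second condition of (3.2), then*

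$$a(g)-a(g')\le C\|g'\circ A'-g\circ A\|^{2\kappa/(2\beta+q)}.$$

**Proof** – We may suppose that $D=a(g)-a(g')$ is positive. Regard $f=g'\circ A'$ as a function on $\mathbb R^p$. Since $A'$ selects coordinates, $a(f)=a(g')$ and $[f]\le L$. After permuting the coordinates, write $x=(u,y)$ with $u=Ax$.

Choose $u_0\in K$ and $|s|\le m$ such that $|\partial^sg(u_0)|=a(g)$. For each $y$, the function $\phi_y=g-f(\cdot,y)$ satisfies $[\phi_y]\le2L$ and $|\partial^s\phi_y(u_0)|\ge D$.

For $0<H\le1/2$, let $B$ be the ball of $\mathbb R^d$ with centre $(1-2H)u_0$ and radius $H$. By (A.1),

$$H^mD\le C\big(H^{-d/2}\|\phi_y\|_{\mathbb L^2(B)}+2LH^\beta\big).$$

Take $H=(cD)^{1/\kappa}$ with $c$ small. The last term is then absorbed by the left side, and we obtain

$$\int_B\phi_y^2\,du\ge cH^{2\beta+d}.$$

If $u\in B$ and $\|y\|^2\le H$, then $\|u\|^2+\|y\|^2\le(1-H)^2+H\le1$, so that $(u,y)\in\mathcal X$. Integrating over these $y$ gives

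$$\|f-g\circ A\|^2\ge cH^{2\beta+d+(p-d)/2}=cH^{2\beta+q}.$$

This is the claim. □

**Proof of Theorem 3.2** – The loss is bounded by $4L^2$, so events of probability $O(1/n)$ are negligible. By (2.1), we may replace $\hat r$ with $\hat r_d$.

*The remainder.* Lemma 4.1 gives $w_n\asymp t_n^{1-\kappa/(2\beta+q)}$. Since $\kappa/(2\beta)>\kappa/(2\beta+q)$, it follows that

$$e_n=\bar v_n+o(\max\{\bar v_n,t_n\}).$$

If $d<2k$, then $\bar v_n=v_n$ for large $n$. If $d\ge2k$, condition (3.3) is equivalent to

$$\frac{2\beta+q}{2\beta+q-\kappa}<\frac{2k}{\beta+k},$$

and so $\bar v_n=o(t_n)$. In both cases $e_n=O(\max\{v_n,t_n\})$, and $e_n=o(t_n)$ whenever $v_n=o(t_n)$.

*Upper bound.* Let $r=g\circ A\in\mathcal R$ and $x=\|\hat r_d-r\|^2$. Use the pair $(g,A)$ in (3.1), with $\eta=1/2$. By Lemma 4.5,

$$x/2\le2w_n\big(a(g)-a(\hat g)\big)+Ce_n\le Cw_nx^{\kappa/(2\beta+q)}+Ce_n.$$

Therefore $x\le C(t_n+e_n)$.

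*A reference link.* Fix $A\in\mathcal A_d$, let $u_0=(1,0,\dots,0)$, and set

$$g_0(u)=c_*\cos(u_1-1-m\pi/2)\prod_{i=2}^d\cos u_i.$$

Here $c_*>0$ is small enough that $\|g_0\|_\beta\le L'/2$. We have $a(g_0)=c_*=\partial_1^mg_0(u_0)$. The function $g_0\circ A$ depends on all $d$ selected variables, so its gap $\Delta_0$ is positive. We take $\underline\delta<\Delta_0$. Perturbations that tend uniformly to zero then preserve the condition $\Delta\ge\underline\delta$.

*Lower bound $v_n$.* On the ball $\|u\|\le1/10$, all derivatives of $g_0$ are at most $0.9c_*$ in absolute value. Inside this ball, add to $g_0$ at least $c\rho_n^{-d}$ disjoint smooth bumps of width $\rho_n$ and height $c'\rho_n^\beta$, with arbitrary signs. For small $c'$, the value of $a$ is unchanged and, by (A.2), all the resulting regression functions lie in $\mathcal R$.

Changing one sign changes the regression function by a squared norm of order $\rho_n^{2\beta+d}=1/n$. The Kullback–Leibler divergence between the two sample distributions is thus bounded. By Assouad's lemma (Tsybakov, 2009, Section 2.7.2), every estimate has maximal risk at least $c\rho_n^{-d}/n=cv_n$ on $\mathcal R$.

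*Lower bound $t_n$.* It remains to treat the case $v_n=o(t_n)$. Choose a smooth, compactly supported $\psi$ such that

$$\partial_1^m\psi(0)=\max_{|s|=m}\|\partial^s\psi\|_\infty=1.$$

Such a function is obtained from any nonzero bump by compressing it in the first variable, then translating and normalizing. Let $H=t_n^{1/(2\beta+q)}$, so that $w_nH^\kappa\asymp t_n$, and set

$$g=g_0+c'H^\beta\psi\big((\cdot-u_0)/H\big),\qquad r=g\circ A.$$

The perturbation changes the derivatives of order less than $m$ by $O(H^{1+\kappa})$. Hence, for large $n$,

$$a(g)=c_*+c'H^\kappa=\partial_1^mg(u_0).$$

Also $[g]\le[g_0]+c'[\psi]$, so $r\in\mathcal R$ when $c'$ is small.

By (2.2), the support of the perturbation has $\nu$-measure $O(H^q)$. Thus $\|g_0\circ A-r\|^2\le Cc'^2t_n$. Using the pair $(g_0,A)$ in (3.1), we find

$$2w_n\big(a(g)-a(\hat g)\big)\ge2c'w_nH^\kappa-Cc'^2t_n-Ce_n.$$

Fix $c'$ small enough, and recall that $e_n=o(t_n)$. With probability at least $1-C/n$, we then have $a(g)-a(\hat g)\ge c'H^\kappa/2$. On this event, Lemma 4.5 gives

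$$\|\hat r_d-r\|^2\ge cH^{2\beta+q}=ct_n.$$

Finally, comparing exponents shows that $t_n\le v_n$ is equivalent to (3.4). □

### 4.3 Proof of Theorem 3.3

*The reduced dimension.* Suppose that $r=g'\circ A'$ with $A'\in\mathcal A_{d-1}$. There is a unit vector $y\in\mathbb R^d$ such that $A'A^{\mathsf T}y=0$. The derivative of $g$ in the direction $y$ then vanishes on $K$, and so do all its further derivatives at $u_0$. This forces $Q(y)=0$, a contradiction. The reduced dimension is therefore $d$ and, by (2.1), it suffices to study $\hat r_d$.

*The mass of the peak.* By Assumption (P), the functions

$$G_H(y)=H^{-\gamma}\big(M-g(u_0+Hy)\big)$$

converge to $Q$ as $H\to0$, with all their derivatives, uniformly on compact sets. For small $H$, the sets $\{G_H\le2\}$ are uniformly bounded.

Let $H=t^{1/\gamma}$ and substitute $u=u_0+Hy$ in (2.2). If $\|u_0\|<1$, the density tends to a positive constant. If $\|u_0\|=1$, we have

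$$1-\|u\|^2=H\big(-2\langle u_0,y\rangle-H\|y\|^2\big).$$

In both cases, dominated convergence gives $\mu(r\ge M-t)\sim c_0t^\theta$ with $c_0>0$.

Write $\epsilon=M-M_n$, $f_*=\min(r,M_n)$ and $I_n=\|f_*-r\|^2$. Integrating the last equivalence, and using (3.5), we obtain

$$w_n\sim\frac{c_0\,\epsilon^{\theta+1}}{\theta+1},\qquad I_n\sim\frac{2c_0\,\epsilon^{\theta+2}}{(\theta+1)(\theta+2)}.$$

Thus $I_n$ is equivalent to the expression in the theorem. Condition (3.6) ensures that $v_n+z_n=o(I_n)$. It remains to prove that $\mathbb E\|\hat r_d-f_*\|^2=o(I_n)$.

*The deterministic problem.* We have $r-f_*=(r-M_n)_+$, and $f_*=M_n$ wherever this function is positive. For every bounded $f$, (3.5) therefore gives

$$\int(f-f_*)(r-f_*)\,d\mu\le w_n\Big(\sup_{\mathcal X}f-M_n\Big).$$

Expanding the square, we deduce that

$$\|f-r\|^2+2w_n\sup_{\mathcal X}f\ \ge\ \|f-f_*\|^2+I_n+2w_nM_n.\tag{4.4}$$

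*A smooth competitor.* Fix $0<\eta\le1/4$. Let $\phi$ be the convolution of $x\mapsto x_+$ with a smooth even density supported in $[-\eta,\eta]$. Then $x_+\le\phi(x)\le x_++\eta$, and $\phi$ vanishes on $(-\infty,-\eta]$. Set

$$g_0=g-\epsilon\,\phi\big((g-M_n)/\epsilon\big).$$

We have $g_0\le\min(g,M_n)$. These two functions differ by at most $\eta\epsilon$, and only on the set $\{g\ge M-2\epsilon\}$, which has $\nu$-measure $O(\epsilon^\theta)$. Hence

$$\|g_0\circ A-r\|\le(1+C_2\eta)\sqrt{I_n},\tag{4.5}$$

where $C_2$ does not depend on $\eta$.

With $H=\epsilon^{1/\gamma}$, we can write

$$(g-g_0)(u_0+Hy)=H^\gamma\phi\big(1-G_H(y)\big).$$

It follows that $\|\partial^s(g-g_0)\|_\infty\le CH^{\gamma-|s|}$ for $|s|\le k$. Since $\gamma\ge k$, the derivatives of order $m$ of $g_0$ are $\Lambda$-Lipschitz, with $\Lambda$ independent of $n$. By (A.2), $\|g-g_0\|_\beta\to0$.

Lemma 4.4 therefore applies, with $\rho=\rho_n$ and $\omega=(L-\|g\|_\beta)/2$. The strict inequalities in Assumption (P)(i) show that, for large $n$,

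$$a_{\rho_n}(g_0)\le M_n+C\rho_n^\beta.$$

Moreover, $w_n\rho_n^\beta\le Cv_n$ and $a(\hat g)\ge\sup_{\mathcal X}\hat r_d$. With probability at least $1-C/n$, we thus have

$$(1-\eta)\|\hat r_d-r\|^2+2w_n\sup_{\mathcal X}\hat r_d\le(1+\eta)\|g_0\circ A-r\|^2+2w_nM_n+o(I_n).$$

*Conclusion.* Combine this with (4.4), (4.5) and the bound $\|\hat r_d-r\|^2\le2\|\hat r_d-f_*\|^2+2I_n$. On the same event,

$$(1-2\eta)\|\hat r_d-f_*\|^2\le C_3\eta I_n+o(I_n),$$

where $C_3$ does not depend on $\eta$ and the $o(I_n)$ term is deterministic. The complementary event contributes $O(1/n)=o(I_n)$ to the expectation. Letting $n\to\infty$ and then $\eta\to0$ completes the proof. □

## A Appendix

### A.1 Hölder functions

Let $B\subset\mathbb R^\ell$ be a ball of radius $H$ contained in the ball of radius $3H$ around $u_0$. For $|s|\le m$, with $\mathbb L^2(B)$ taken with respect to Lebesgue measure,

$$H^{|s|}|\partial^s\phi(u_0)|\le C\big(H^{-\ell/2}\|\phi\|_{\mathbb L^2(B)}+[\phi]H^\beta\big).\tag{A.1}$$

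Indeed, on $B$ the function $\phi$ is within $C[\phi]H^\beta$ of its Taylor polynomial of degree $m$ at $u_0$. After rescaling, (A.1) follows from the equivalence of norms on polynomials of degree at most $m$. To obtain (4.3) at $u_0\in2K$, take the ball of centre $(1-t)u_0$ and radius $t$.

Next, suppose that the derivatives of order $m$ of $\phi$ are bounded by $Dt^\kappa$ and are $Dt^{\kappa-1}$-Lipschitz. Treating separately the distances above and below $t$, we get

$$[\phi]\le2D.\tag{A.2}$$

Finally, let $\mathcal C$ be a class of functions whose $\beta$-Hölder norms on $2K$ are uniformly bounded. Its covering numbers in the sup norm on $2K$ satisfy

$$\ln N(\varepsilon,\mathcal C)\le C\varepsilon^{-\ell/\beta}\tag{A.3}$$

(van der Vaart and Wellner, 1996, Theorem 2.7.1). This applies to $\mathcal G_\ell$ and, by (4.3), to $\mathcal U_1$.

**Lemma A.1.** *Let $g\in\mathcal G_\ell$, $\omega>0$ and $0<H\le1$. There is a smooth function $g_0$ such that $[g_0]\le[g]+\omega/2$ and*

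$$\|\partial^s(g_0-g)\|_\infty\le CH^{\beta-|s|},\qquad|s|\le m.$$

*Its derivatives of order $m$ are $CH^{\kappa-1}$-Lipschitz. The constant $C$ depends only on $\omega$, $\ell$, $\beta$ and $L$.*

**Proof** – Fix a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,m$. Let $g^{(t)}$ be the convolution of $g$ with this kernel at bandwidth $t$. Taylor's formula gives $\|\partial^s(g^{(t)}-g)\|_\infty\le Ct^{\beta-|s|}$. Differentiating the kernel once shows that the derivatives of order $m$ of $g^{(t)}$ are $Ct^{\kappa-1}$-Lipschitz.

Between two points at distance $x$, the increment of such a derivative is therefore at most

$$\min\big\{[g]x^\kappa+Ct^\kappa,\ Ct^{\kappa-1}x\big\}\le x^\kappa\Big([g]+C\min\big\{(t/x)^\kappa,(x/t)^{1-\kappa}\big\}\Big).$$

The sum of the last minimum over dyadic values of $t$ is bounded, uniformly in $x$. The average

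$$g_0=\frac1J\sum_{j=0}^{J-1}g^{(2^{-j}H)}$$

thus satisfies $[g_0]\le[g]+C/J$. It suffices to fix $J$ large enough, depending on $\omega$. □

### A.2 Concentration

**Lemma A.2.** *Let $V$ be a separable class of functions bounded by $\varepsilon$ on $\mathcal X$, and let $S=\sup_{f\in V}Z(f)$. For all real $\lambda$,*

$$\mathbb Ee^{\lambda(S-\mathbb ES)}\le e^{\lambda^2\sigma^2\varepsilon^2/n}.$$

**Proof** – Given the design, $S$ is a $(\sigma\varepsilon/\sqrt n)$-Lipschitz function of a standard Gaussian vector. Changing one $X_i$ changes $\mathbb E(S|X_1,\dots,X_n)$ by at most $2\sigma\varepsilon/n$. Gaussian concentration and the bounded differences inequality (Boucheron et al., 2013, Chapters 5 and 6) each contribute a factor $e^{\lambda^2\sigma^2\varepsilon^2/(2n)}$. □
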